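# Deciding Whether Separation Is Optimal for the Gaussian Many-Help-One Problem Is coNP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ encoders observes one component of a memoryless Gaussian vector, and a decoder reproduces one designated component under a quadratic distortion constraint. Tavildar, Viswanath and Wagner showed that separation (Gaussian vector quantization followed by binning) achieves the whole rate-distortion region when the sources embed in a Gauss-Markov tree. They conjectured that this condition, or one like it, is also necessary.

We prove three lower bounds on the complexity of the exact condition. Deciding it from a rational covariance matrix, written in binary, is coNP-hard. It cannot be verified by checking the principal submatrices of order $N-4$ one at a time. Any description of it by signs of polynomials has degrees summing to at least $2^{N-4}$. All three bounds come from one family of sources, arbitrarily close to a tree, for which separation is optimal exactly when a subset-sum instance has no solution. The main step is a converse that determines the entire rate-distortion region in the unsolvable case.

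## 1 Introduction

We ask when the standard architecture for distributed compression of Gaussian sources is optimal. The setting is the many-help-one problem of [1].

- *Sources*: There are $N$ jointly Gaussian scalar sources, i.i.d. in time. One designated source, $x_0$, is the *target*. The others are *helpers*.
- *Encoders*: Encoder $i$ maps $n$ samples of $x_i$ to a message $C_i$ taking at most $e^{nR_i}$ values.
- *Decoder*: The decoder uses all $N$ messages to estimate the target with average squared error at most $d$. The closure of the set of achievable $(\mathbf R,d)$ is $\mathcal{RD}^*$.
- *Separation*: Let $u_i$ be $\sqrt{\lambda_i}\,x_i$ plus independent standard Gaussian noise. Let $\mathcal{RD}_{\rm in}$ be the set of $(\mathbf R,d)$ such that, for some $\lambda_i\ge0$, the variance of $x_0$ given all the $u_i$ is at most $d$ and
$$\sum_{i\in \mathcal A}R_i\ge I(x_{\mathcal A};u_{\mathcal A}\mid u_{\mathcal A^c})\quad\text{for every set }\mathcal A\text{ of encoders}.$$
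Separation with time sharing achieves the closed convex hull $\mathrm{co}(\mathcal{RD}_{\rm in})$ [2].
- *Problem statement*: Call separation *optimal* if $\mathcal{RD}^*=\mathrm{co}(\mathcal{RD}_{\rm in})$. We want to describe the set $\mathcal S_N$ of positive definite covariance matrices for which this holds.

Separation is optimal when the helpers are independent given the target [3, 4]. Following work of Oohama on a special class of trees (see [5]), Tavildar, Viswanath and Wagner [1] proved optimality for every source that embeds in a Gauss-Markov tree. They also gave a three-source example in which a lattice code does better, and related it to a test for tree embedding on triples of correlations. This led them to conjecture that tree embedding, or a similar condition, describes $\mathcal S_N$. Lattice codes for this example, which go back to an idea of Körner and Marton [6], are studied in [7, 8]. Yang and Xiong [9] proved sum-rate optimality of separation for the difference of two sources in a restricted parameter range.

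Our result limits how far the theorem of [1] can be extended. Unless P $=$ NP, every sufficient condition that can be checked in polynomial time misses some sources for which separation is optimal. Without any complexity assumption, no local test and no small system of polynomial inequalities describes $\mathcal S_N$. We know of no earlier lower bound on the complexity of this set.

Counterexamples alone cannot give such a result. It also needs a converse, valid at all rates and distortions, that is precise enough to tell unsolvable subset-sum instances from solvable ones. Our helpers observe a two-dimensional hidden vector, so the closest converses are those for the vector CEO problem. The outer bound of Ekrem and Ulukus [10] is not tight in general, and that of Wang and Chen [11] is shown to be tight at high resolution. The exact region in [12] is for logarithmic loss on the whole hidden vector, whereas our decoder wants one coordinate.

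Section 2 constructs the sources and determines when separation is optimal for them. Section 3 derives the lower bounds, and Section 4 states their limits. The longer proofs are in the appendices.

## 2 The Common Interferer Problem

We study a CEO problem with a weak interferer. The section proceeds as follows:

- we define the sources (Section 2.1);
- we reduce optimality of separation to one extremal inequality (Section 2.2);
- we establish that inequality when no set of sensors cancels the interferer (Section 2.3);
- we show that separation loses rate when some set does (Section 2.4);
- we combine the two cases (Section 2.5).

### 2.1 The Construction

Fix real numbers $w_1,\dots,w_L,T$ and $0<b\le1/2$. Choose
$$W\ge\max\{L,|w_1|,\dots,|w_L|,|T|,1/b\},\qquad 0<\epsilon\le W^{-\nu},$$
where the integer $\nu$ is a sufficiently large absolute constant. The target $x_0$ and an unobserved *interferer* $z$ are zero-mean Gaussian with inverse covariance
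$$P_\emptyset=\begin{bmatrix}1&-\epsilon T\\-\epsilon T&b\end{bmatrix}.$$
The helpers are $L$ *sensors* and two *references*:
$$x_k=x_0+\epsilon w_kz+n_k\quad(1\le k\le L),\qquad x_\pm=z\pm\epsilon^3x_0+n_\pm .\tag{1}$$
The noises are standard Gaussian, independent of each other and of $(x_0,z)$. The target keeps its own encoder, so $N=L+3$.

Let $\mathcal H=\{1,\dots,L,+,-\}$. The index $i$ ranges over $\mathcal H$, and $k$ ranges over the sensors. Write (1) as $x_i=a_ix_0+c_iz+n_i$ and put $v_i=(a_i,c_i)^{\mathsf T}$. The symbols $x,u,C,a,c$ without subscripts denote tuples indexed by $\mathcal H$.

We write $X\lesssim Y$ if $X\le W^jY$ for an absolute constant $j$, and $X\asymp Y$ if this holds in both directions. The symbol $O(Y)$ denotes a scalar, vector or matrix of norm $\lesssim Y$. The exponents $j$ never depend on the code, the block length, the test channels or $\nu$. We fix $\nu$ last, so that, for example, a term $O(\epsilon^{1/8})$ is smaller than any of the quantities shown to be $\gtrsim1$.

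Logarithms are natural. A mutual information that involves messages is taken over the whole block and divided by $n$.

### 2.2 The Separation Strategy

Fix test channels for the helpers, and put $m_i=1/(1+\lambda_i)$ and $q_i=1-m_i$. For $S\subseteq\mathcal H$, the inverse covariance of $(x_0,z)$ given $u_S$ is
$$P_S=P_\emptyset+\sum_{i\in S}q_iv_iv_i^{\mathsf T}.$$
Define
$$p_S=(P_S)_{22},\quad p=p_{\mathcal H},\quad \sigma_S^2=(P_S^{-1})_{11},\quad \ell_i(S)=v_i^{\mathsf T}P_S^{-1}v_i,\quad f_S=\sum_{k\in S}q_kw_k-T .$$
Let $g_S$ be the vector with entries $g_{S,i}=\sigma_S\big(a_i-c_i(P_S)_{12}/p_S\big)$ for $i\in S$, and zero elsewhere. Then
$$\ell_i(S)=g_{S,i}^2+c_i^2/p_S\qquad(i\in S).\tag{2}$$
Since $(P_S)_{12}=\epsilon f_S+O(\epsilon^3)$, we have $p_S\asymp\sigma_S\asymp1$. For indices in $S$ we also have
$$g_{S,k}\asymp1,\qquad g_{S,\pm}=-\epsilon\sigma_Sf_S/p_S+O(\epsilon^3).\tag{3}$$

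Given weights $\mu_i\ge0$, let $S(\theta)=\{i:\mu_i\le\theta\}$. When all $\mu_i<1$, we use $\mathbb E$ and $\Pr$ for the random set $S=S(\theta)$, with $\theta$ uniform on $[0,1]$. Thus $\Pr(i\notin S)=\mu_i$.

Call a pair $q,\mu\in[0,1)^{\mathcal H}$ *stationary* if
$$\kappa_i:=\frac{\mu_i}{m_i}=\mathbb E\big[1_{\{i\in S\}}\ell_i(S)\big]-\frac{c_i^2}{p}\qquad\text{for all }i.\tag{4}$$
Define
$$\Phi(C)=\sum_i\mu_iI(x_i;C_i\mid x_0,z)+I(z;C\mid x_0)-\mathbb E\,I(x_0,z;C_S),$$
and define $\Phi(u)$ in the same way.

**Lemma 1.** *If $\Phi(C)\ge\Phi(u)$ for every stationary pair and every choice of helper encoders, then separation is optimal.*

**Proof**: See Appendix A.

### 2.3 An Outer Bound When No Subset Cancels

In this subsection we assume
$$\Big|\sum_{k\in\mathcal A}w_k-T\Big|\ge1\qquad\text{for every }\mathcal A\subseteq\{1,\dots,L\}.\tag{5}$$

A description of $z$ has two uses. It improves the estimate of $x_0$, unless $f_{\mathcal H}=0$. It also saves weighted rate at every sensor with $0<q_k<1$. The next lemma shows that (5) prevents both benefits from vanishing together. This is the only place where (5) is used.

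The converse treats the two references symmetrically, so assume $\mu_+\ge\mu_-$. Let $\mathcal B$ be the event that $S$ contains both references. Then $\Pr(\mathcal B^c)=\mu_+$. Put
$$\bar\kappa=\mathbb E\big[1_{\mathcal B}\,(g_{S,+}^2+1/p_S-1/p)\big].$$

**Lemma 2.** *Under (5), every stationary pair satisfies*
$$\Pr(S=\mathcal H)\gtrsim1,\qquad \kappa_k=\mathbb E\,g_{S,k}^2+O(\epsilon^2)\gtrsim1,\qquad \kappa_+,\kappa_-,\bar\kappa\gtrsim\epsilon^2,\qquad \mu_+\le\frac{p\bar\kappa}{1+p}.$$

**Proof**: A helper $i$ of largest weight belongs to $S$ only when $S=\mathcal H$. So (4) gives $\mu_i\le(1-\mu_i)\ell_i(\mathcal H)$, and hence $\Pr(S=\mathcal H)=1-\mu_i\gtrsim1$. The claim about $\kappa_k$ now follows from (2)–(4).

For a reference $i$, equation (4) reads
$$\kappa_i+\mu_i/p=\mathbb E\big[1_{\{i\in S\}}(g_{S,i}^2+1/p_S-1/p)\big].\tag{6}$$
The integrand is nonnegative. By (3), on $\mathcal B$ it is, up to an error $O(\epsilon^4)$, a quantity $\asymp\epsilon^2X_S$, where
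$$X_S=f_S^2+\sum_{k\notin S}q_kw_k^2\lesssim1 .$$
Since $\mu_+\le\kappa_+$, equation (6) gives $\mu_+\le p\bar\kappa/(1+p)\lesssim\epsilon^2$.

Next, $\mu_k=m_k\kappa_k\gtrsim1-q_k$. Let $\chi_k$ be independent Bernoulli variables with means $q_k$. Then
$$\mathbb E X_S\gtrsim f_{\mathcal H}^2+\sum_kq_k(1-q_k)w_k^2=\mathbb E_\chi\Big(\sum_kw_k\chi_k-T\Big)^2\ge1,$$
where the last step is (5). As $\Pr(\mathcal B^c)\lesssim\epsilon^2$, we also have $\mathbb E[1_{\mathcal B}X_S]\gtrsim1$. Thus the right side of (6) is $\gtrsim\epsilon^2$ for both references. The left side is at most $(1+1/p)\kappa_i$. $\square$

**Lemma 3.** *Under (5), $\Phi(C)\ge\Phi(u)$ for every stationary pair and every choice of helper encoders.*

**Proof**: See Appendix B.

This inequality is exact and holds at every block length. The proof introduces a nonnegative measure $\Omega$ of the code's departure from the Gaussian test channels. It shows that the main terms of $\Phi(C)-\Phi(u)$ are $\gtrsim\Omega$, while all remaining terms are $O(\epsilon^{1/8}\Omega)$.

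### 2.4 Suboptimality When a Subset Cancels

Suppose instead that $\sum_{k\in\mathcal A}w_k=T$. Given $x_{\mathcal A}$, the target and the interferer are then independent, and the references matter only through $x_+-x_-$. This is the situation of the counterexample in [1, Section 4].

**Proposition 1.** *Suppose $\sum_{k\in\mathcal A}w_k=T$. Let $\mathcal O$ consist of the target and the sensors outside $\mathcal A$. There is a distortion $d_*$ with the following properties.*

1. *It is achievable with $R_+=R_-=\log2$, zero rates on $\mathcal O$, and finite rates on $\mathcal A$.*
2. *Every $(\mathbf R,d_*)\in\mathrm{co}(\mathcal{RD}_{\rm in})$ with zero rates on $\mathcal O$ has $R_++R_-\ge\frac1{36}\log\frac1b$.*

**Proof**: See Appendix C.

### 2.5 Main Result

Say that separation *loses $r$ bits* if there are an achievable $(\mathbf R,d)$ and two encoders with the following property. With $d$ and all other rates held fixed, separation needs at least $r$ more bits per sample from those two encoders together.

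**Theorem 1.** *Consider the source (1), with parameters as in Section 2.1.*

*(a) If (5) holds, then $\mathcal{RD}^*=\mathrm{co}(\mathcal{RD}_{\rm in})$.*

*(b) If some subset of the $w_k$ sums to $T$, and $b\le2^{-36(r+2)}$ with $r>0$, then separation loses $r$ bits.*

*In particular, for integers $w_k,T$ and $b\le2^{-108}$, separation is optimal if and only if no subset of the $w_k$ sums to $T$.*

**Proof**: Part (a) follows from Lemmas 1 and 3. Part (b) follows from Proposition 1. $\square$

## 3 Subset Sums and the Many-Help-One Problem

### 3.1 Main Result

We return to the set $\mathcal S_N$.

**Theorem 2.**

*(i) Fix an integer $r\ge1$. Given a positive definite rational covariance matrix in binary, with $N$ part of the input, it is NP-hard to distinguish the case in which separation loses $r$ bits from the case in which it is optimal. Hence membership in $\mathcal S_N$ is coNP-hard.*

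*(ii) For every $N\ge5$ there is a positive definite matrix outside $\mathcal S_N$ that agrees, on each principal submatrix of order $N-4$, with some matrix in $\mathcal S_N$.*

*(iii) Let $N\ge4$. Suppose that membership of a positive definite matrix in $\mathcal S_N$ is determined by the signs of finitely many real polynomials in its entries. Then their degrees sum to at least $2^{N-4}$.*

**Proof**: (i) Take an instance $(w,T)$ of the NP-complete subset-sum problem [13]. Set $b=2^{-36(r+2)}$, take the least admissible $W$, and set $\epsilon=W^{-\nu}$. The covariance of $(x_0,x)$ is positive definite, rational, and computable in polynomial time. Apply Theorem 1.

(ii) Take $b=2^{-108}$, all $w_k=1$, and $T=L$. By Theorem 1(b), separation is not optimal. Any set of $N-4=L-1$ sources omits some sensor $k$. Replacing $w_k$ by $0$ changes only row and column $k$ of the covariance. After this change (5) holds, so the new matrix is in $\mathcal S_N$.

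(iii) Take $b=2^{-108}$ and $w_k=2^k$, so that the subset sums are $0,2,\dots,2^{L+1}-2$. Fix $W$ and $\epsilon$ admissible for all $T\in[-1,2^{L+1}]$, and let $T$ vary over this interval.

Each covariance entry is a polynomial in $T$ of degree at most two, divided by $b-\epsilon^2T^2>0$. So a polynomial of degree $D$ in the entries either vanishes identically along this curve or has at most $2D$ zeros on it.

For each $j=0,\dots,2^L-1$, separation is optimal at $T=2j-1$ and not optimal at $T=2j$. Some polynomial therefore has different signs at these two points. It has a zero in $[2j-1,2j]$ and does not vanish identically. These $2^L$ intervals are disjoint, so the degrees sum to at least $2^{L-1}=2^{N-4}$. $\square$

### 3.2 Comparison with the Tree Condition

As $\epsilon\to0$, the source (1) tends to two independent stars, centered at $x_0$ and at $z$. This limit is a Gauss-Markov tree with one edge of zero correlation, so it is covered by [1]. Since $\epsilon$ may be arbitrarily small, parts (ii) and (iii) of Theorem 2 hold inside every neighborhood of one tree covariance.

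For a concrete example, take $L=1$, $w_1=2$ and $T=-1$. Separation is optimal by Theorem 1(a). However,
$$\mathrm{Cov}(x_0,x_1)=1+O(\epsilon^2),\quad \mathrm{Cov}(x_0,x_+)=-\epsilon/b+O(\epsilon^3),\quad \mathrm{Cov}(x_1,x_+)=\epsilon/b+O(\epsilon^3).$$
The product of these covariances is negative. In a tree it is nonnegative [1, Proposition 1], so this source has no tree embedding.

## 4 Limits of the Result

The hardness in Theorem 2(i) uses entries with polynomially many bits. We do not prove hardness for entries with logarithmically many bits, and we give no upper bound on the complexity of membership in $\mathcal S_N$.

As in [1], separation means Gaussian test channels. As in the counterexample of [1], the loss is measured with the silent encoders kept silent. Our target is fixed in advance. We do not treat the variant that asks for optimality under every choice of target.

## Appendix A: Proof of Lemma 1

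Both regions are closed, convex, upward-closed subsets of the nonnegative orthant. It therefore suffices to compare the minima of
$$\mu_0R_0+\sum_i\mu_iR_i+\mu_dd$$
for strictly positive weights. As in the CEO converse [3, 4], independence of the helpers given $(x_0,z)$ implies
$$\sum_{i\notin S}R_i\ge I(x_0,z;C_{S^c}\mid C_S)+\sum_{i\notin S}I(x_i;C_i\mid x_0,z).$$
Put $S=S(\theta)$ and integrate over $\theta$:
$$\sum_i\mu_iR_i\ge F(C):=\sum_i\mu_iI(x_i;C_i\mid x_0,z)+\int_0^\infty I(x_0,z;C_{S(\theta)^c}\mid C_{S(\theta)})\,d\theta .\tag{7}$$

Separation attains the weighted helper rate $F(u)$ by decoding the helpers in order of increasing weight. Decoding the target's message last, at any rate $R_0\ge0$, gives distortion $\sigma_{\mathcal H}^2e^{-2R_0}$.

Minimize the resulting weighted sum over $(q,R_0)$. The minimum is attained, since the sum diverges as any $q_i\to1$ or as $R_0\to\infty$. Let $(q,R_0^*)$ be a minimizer, with distortion $d^*$. Scale the weights so that $2\mu_dd^*=1$.

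The first-order condition in $R_0$ gives $\mu_0\ge1$ and $\mu_0R_0^*=R_0^*$. The condition in $q_i$ is
$$\frac{\mu_i}{m_i}+\int_0^\infty\big[\ell_i(\mathcal H)-1_{\{i\in S(\theta)\}}\ell_i(S(\theta))\big]d\theta\ \ge\ \ell_i(\mathcal H)-\frac{c_i^2}{p},\tag{8}$$
with equality if $q_i>0$.

Suppose $q_i=0$. Then neither $F(u)$ nor any $P_{S(\theta)}$ depends on $\mu_i$. The left side of (8) is continuous in $\mu_i$ and nonpositive at $\mu_i=0$, while the right side is nonnegative by (2). We can therefore lower $\mu_i$ until equality holds. This leaves the other conditions and the value attained by separation unchanged, and it cannot increase the weighted sum of any code. So we may assume equality in (8) for all $i$.

For a helper of largest weight, (8) now gives $\mu_i(1+\ell_i(\mathcal H))\le\ell_i(\mathcal H)$. Hence all $\mu_i<1$. Then (8) becomes (4), and $F(\cdot)-I(x_0;\cdot)=\Phi(\cdot)$.

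Finally, every code satisfies $R_0+I(x_0;C)\ge\frac12\log(\mathrm{Var}(x_0)/d)$. By (7) and the hypothesis,
$$\begin{aligned}\mu_0R_0+\sum_i\mu_iR_i+\mu_dd&\ge\Phi(C)+\frac12\log\frac{\mathrm{Var}(x_0)}d+\frac d{2d^*}\\&\ge\Phi(u)+\frac12\log\frac{\mathrm{Var}(x_0)}{d^*}+\frac12\\&=F(u)+\mu_0R_0^*+\mu_dd^*.\end{aligned}$$
Separation attains the last value. $\square$

## Appendix B: Proof of Lemma 3

Fix a stationary pair and helper encoders. We give the decoder Gaussian side information of varying strength and compare the code with the test channels. Two ingredients come from earlier work.

- We compare the minimum mean-square error with the error of a linear update of a coarser estimate. This device is due to Wang, Chen and Wu [14].
- We use the I-MMSE identity [15]. If $X$ is a random vector of finite second moment, and $Y_\theta$ is $\sqrt\theta X$ plus independent standard Gaussian noise, then $\frac d{d\theta}I(X;Y_\theta)$ is half the minimum mean-square error of $X$ given $Y_\theta$.

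### B.1 A Preliminary Lemma

Let $K$ be the covariance of $x$. For $J\succeq K^{-1}$, let $y_J$ be memoryless side information, jointly Gaussian with $x$, such that $\mathrm{Cov}(x\mid y_J)=J^{-1}$. The conditional mean of $x$ is a sufficient statistic, so all quantities below depend on $y_J$ only through $J$.

Having no side information corresponds to $J=K^{-1}$. Knowing $(x_0,z)$ corresponds to $J=I$. Knowing $x_0$ alone corresponds to
$$J_0=I-\frac{cc^{\mathsf T}}{b+|c|^2}.$$

Let $\Pi_S$ be the coordinate projection onto $S$, and let $\Pi$ be the projection onto the sensors. Put
$$\Lambda_S=\Pi_S\,\mathrm{diag}(\lambda_i),\qquad M_S=(I+\Lambda_S)^{-1},\qquad D_S(J)=(J+\Lambda_S)^{-1},$$
$$Z_S(J)=M_S^{-1}-M_S^{-1}D_S(J)M_S^{-1}.$$
In this appendix an omitted set subscript means $S=\mathcal H$.

The matrix $D_S(J)$ is the covariance of $x$ given $(u_S,y_J)$, and $Z_S$ is increasing in $J$. Let $V$ have rows $v_i^{\mathsf T}$. Conditioning further on $(x_0,z)$ gives
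$$Z_S(I)=0,\qquad Z_S(J_0)=-cc^{\mathsf T}/p_S,\qquad Z_S(K^{-1})=-VP_S^{-1}V^{\mathsf T}.\tag{9}$$
On $S\times S$, the difference $Z_S(J_0)-Z_S(K^{-1})$ equals $g_Sg_S^{\mathsf T}$.

**Lemma 4.** *There are symmetric matrices $\Gamma_S(J)$, scalars $G_S(J)$, numbers $\omega_i\ge0$, and nonincreasing functions $\gamma_i$ on $[1/K_{ii}-1,\infty)$ with $\gamma_i(0)=0$, such that the following hold for $J\succeq K^{-1}$.*

*(a) $\Gamma_S(J)$ is nonincreasing in $J$, vanishes outside $S\times S$, and satisfies $\Gamma_S(J)\succeq\Pi_S\Gamma(J)\Pi_S$.*

*(b) If $J=I+\mathrm{diag}(t_i)$, then $\Gamma_S(J)=\Pi_S\,\mathrm{diag}(\gamma_i(t_i))$. For every $J$,*
$$\Gamma(J)_{ii}\le\gamma_i\big(1/(J^{-1})_{ii}-1\big).$$

*(c) $G_S(I)=0$. If $J\preceq J'$ and $Y=Z_S(J')-Z_S(J)$, then*
$$\mathrm{tr}(\Gamma_S(J')Y)\le G_S(J)-G_S(J')\le\mathrm{tr}(\Gamma_S(J)Y).$$

*(d) $-\gamma_i(t)\le(1+t)\omega_i$ for $t\ge0$.*

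*(e) With $A_S=G_S(K^{-1})-G_S(J_0)$ and $B_S=G_S(J_0)$,*
$$2\big(\Phi(C)-\Phi(u)\big)=\mathbb E A_S+\mathbb E[B_S-B]+\sum_i\kappa_i\omega_i .\tag{10}$$

**Proof**: Let $E_S(J)$ be the time-averaged error covariance of the conditional mean of $x$ given $(C_S,y_J^n)$. Define
$$\Delta_S(J)=M_SD_S^{-1}(E_S-D_S)D_S^{-1}M_S,\qquad\Gamma_S(J)=\Delta_S(J)-\Delta_S(I).$$

*Monotonicity.* Let $J\preceq J'$, and use primes for quantities at $J'$. Realize $y_{J'}$ as $(y_J,y')$, where $y'$ is $(J'-J)^{1/2}x$ plus standard noise. If $\hat x$ is the estimate at $J$, then the estimate
$$D_S'\big(D_S^{-1}\hat x+(J'-J)^{1/2}y'\big)$$
has error covariance $D_S'(D_S^{-1}E_SD_S^{-1}+J'-J)D_S'$. This dominates $E_S'$. Rearranging gives $\Delta_S(J')\preceq\Delta_S(J)$.

*Dependence on $S$.* Let $\xi$ be $J$ times the error in estimating $x$ from $y_J$ alone. Then $\xi$ is independent of $y_J$, with $\mathrm{Cov}(\xi)=J$ and $\mathrm{Cov}(\xi,x)=I$. The matrix $D_S^{-1}E_SD_S^{-1}$ is the averaged error covariance of $\xi+\Lambda_Sx$ given $(C_S,y_J^n)$.

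For $i\notin S$, the sequence $\xi_i^n$ is independent of $(x_S^n,y_J^n)$. Row $i$ of this error covariance is therefore row $i$ of $J$, and so row $i$ of $\Delta_S$ vanishes. On the coordinates in $S$, the vectors $\xi+\Lambda_Sx$ and $\xi+\Lambda x$ agree. More messages reduce the error covariance, so $\Delta_S\succeq\Pi_S\Delta\Pi_S$.

*One encoder.* Let $s=1/(J^{-1})_{ii}$. The averaged squared error of $x_i$ given $(C_i,y_J^n)$ depends only on $s$; call it $\mathrm{mmse}_i(s)$. Up to a function of $y_J$, the variable $\xi_i$ equals $sx_i$ plus a noise of variance $J_{ii}-s$ that is independent of $(x_i,y_J)$. Hence
$$\Delta_{\{i\}}(J)_{ii}=m_i^2\big[(s+\lambda_i)^2\mathrm{mmse}_i(s)-(s+\lambda_i)\big]=:\delta_i(s-1).$$
The monotonicity argument, applied to $x_i$ alone, shows that $\delta_i$ is nonincreasing. Put $\gamma_i=\delta_i-\delta_i(0)$.

If $J$ is diagonal, the sequences $x_i^n$ are independent given $y_J^n$, and they remain independent given $C_S$ as well. Then $\Delta_S(J)=\Pi_S\,\mathrm{diag}(\delta_i(J_{ii}-1))$. This proves (a) and (b).

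*Integration.* Put $H_S(J)=2[I(x;u_S\mid y_J)-I(x;C_S\mid y_J)]$. Apply the I-MMSE identity conditionally along the segment $J+\theta(J'-J)$:
$$H_S(J)-H_S(J')=\int_0^1\mathrm{tr}\big((E_S-D_S)(J'-J)\big)d\theta=\int_0^1\mathrm{tr}\Big(\Delta_S\frac{dZ_S}{d\theta}\Big)d\theta .\tag{11}$$
Define $G_S(J)=H_S(J)-H_S(I)+\mathrm{tr}(\Delta_S(I)Z_S(J))$. Since $dZ_S/d\theta\succeq0$, part (c) follows from monotonicity.

For (d), put $\omega_i=\delta_i(0)-m_iH_{\{i\}}(I)$. Apply (11) from $I$ to $(1+t')I$ and let $t'\to\infty$. We have
$$H_{\{i\}}((1+t')I)\le\log\big(1+\lambda_i/(1+t')\big)\to0 .$$
It follows that, for every $t\ge0$,
$$\omega_i\ge\int_0^\infty\frac{-m_i\gamma_i(s)}{(1+m_is)^2}\,ds\ge\frac{-\gamma_i(t)}{1+m_it}.$$

For (e), the definition of $\Phi$ gives
$$2(\Phi(C)-\Phi(u))=-\sum_i\mu_iH_{\{i\}}(I)-[H(J_0)-H(I)]+\mathbb E[H_S(K^{-1})-H_S(I)].$$
Substitute the definition of $G_S$ and use (9). By (4), the coefficient of $\delta_i(0)$ is $\kappa_i$. This gives (10). $\square$

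We note two consequences. First, Riemann sums in (c), with the monotonicity in (a), show that the decrease of $G_S$ along any increasing, piecewise smooth path equals $\int\mathrm{tr}(\Gamma_S\,dZ_S)$. Second, $\Gamma_S(J)\succeq0$ for $J\preceq I$, so $A_S\ge0$ and $B_S\ge0$.

The only negative term in (10) is therefore $-B$. We measure all error terms against
$$\Omega=\mathbb E A_S+\sum_k\omega_k+\epsilon^2(\omega_++\omega_-+B).$$
By Lemma 2, $A_{\mathcal H}\lesssim\Omega$.

### B.2 Choosing the Side Information

The functions $\gamma_k$ may drop abruptly. We next find a short interval on which they are all nearly constant. Put $\eta=\epsilon^{3/4}$.

**Lemma 5.** *We have $\gamma_k(-\eta)\lesssim\Omega$ for every sensor. Moreover, some $\tau\in[\eta,2\sqrt\epsilon]$ satisfies*
$$\sum_k\big[\gamma_k(\tau-\eta)-\gamma_k(\tau+\eta)\big]\lesssim\epsilon^{1/4}\Omega .\tag{12}$$

**Proof**: Let $J_*$ correspond to observing $x_0$ in standard Gaussian noise. Then $J_*\preceq J_0$, and
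$$Z(J_*)-Z(K^{-1})=\frac{\sigma^2}{1+\sigma^2}\,gg^{\mathsf T}.$$
Lemma 4(c) gives $G(J_*)\ge G(J_0)$, and then $g^{\mathsf T}\Gamma(J_*)g\lesssim A_{\mathcal H}\lesssim\Omega$.

Conditioning further on $z$ shows that $J_*^{-1}\succeq I+aa^{\mathsf T}/2$. Hence $J_*\preceq I-aa^{\mathsf T}/(2+|a|^2)$. Since $a_k=1$, the Cauchy–Schwarz inequality gives, for every vector $\zeta$,
$$\zeta_k^2\le(2+2|a|^2)\Big[\frac{(a^{\mathsf T}\zeta)^2}{2+|a|^2}+\sum_{i\ne k}\zeta_i^2\Big].$$
Thus $J_*$ is dominated by the diagonal matrix with $1-\eta$ in position $k$ and $2$ elsewhere. Lemma 4(a), (b) and (d) now give
$$g_k^2\gamma_k(-\eta)\le g^{\mathsf T}\Gamma(J_*)g+2\sum_ig_i^2\omega_i .$$
The first claim follows from (3).

For the second, consider $\tau=(2j-1)\eta$ with $1\le j\le\lfloor\epsilon^{-1/4}\rfloor$. Summed over $j$, the left side of (12) telescopes to at most $-\sum_k\gamma_k(1)\le2\Omega$. Choose the best $j$. $\square$

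Fix this $\tau$. Let $e$ be the vector equal to one on the two references and zero on the sensors.

### B.3 A Lower Bound on $B_S$

**Lemma 6.** *If $S$ contains both references, then $B_S\ge(p/p_S)B-O(\epsilon^{1/8}\Omega)$.*

**Proof**: We reveal the interferer and the sensors simultaneously. For $s\ge0$, put $t=\min(s,\tau)$ and
$$J(s)=I+t\Pi-\frac{cc^{\mathsf T}}{b+s+|c|^2}.$$
This path increases from $J_0$ to $I+\tau\Pi$. By Lemma 4(b)–(d), $G_S(I+\tau\Pi)=O(\tau\Omega)$. By Lemma 4(a),
$$B_S\ge\int_0^\infty\mathrm{tr}\big(\Gamma(J(s))\,\Pi_S\dot Z_S\Pi_S\big)\,ds+G_S(I+\tau\Pi),\tag{13}$$
with equality for $S=\mathcal H$. A dot denotes the derivative in $s$.

*The increments of $Z_S$.* Let $m_k^S=(M_S)_{kk}$, so that $m_k^S\ge m_k$. The Sherman–Morrison formula gives
$$Z_S(J(s))=Z_S(I+t\Pi)-\frac{c(s)c(s)^{\mathsf T}}{p_S(s)},$$
where $c_\pm(s)=1$, $c_k(s)=c_k/(1+m_k^St)$, and
$$p_S(s)=b+s+q_++q_-+\sum_kc_k^2\Big(1-\frac{m_k^S}{1+m_k^St}\Big)=p_S+s+\sum_k\frac{c_k^2(m_k^S)^2t}{1+m_k^St}.\tag{14}$$
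Put $\rho_S(s)=\dot p_S(s)/p_S(s)^2\asymp(1+s)^{-2}$. The blocks of $\dot Z_S$ are as follows.

- The reference block is $\rho_S\,ee^{\mathsf T}$.
- The entries $(k,+)$ and $(k,-)$ are equal, and they are $O(\epsilon\rho)$.
- The sensor block is $O(1_{\{s<\tau\}}+\epsilon^2\rho)$.

*The matrix $\Gamma$ along the path.* Write $\Gamma(J(s))=\Gamma(I+t\Pi)+\Theta(s)$, so that $\Theta(s)\succeq0$. The first term is diagonal, vanishes on the references, and is $O(\Omega)$. Put
$$\varphi(s)=e^{\mathsf T}\Theta(s)e=e^{\mathsf T}\Gamma(J(s))e,\qquad\psi(s)=\sum_k\Theta(s)_{kk}.$$
The function $\varphi$ is nonnegative and nonincreasing.

Since $(J(s)^{-1})_{kk}=1/(1+t)+O(\epsilon^2)$, Lemma 4(b) gives
$$\psi(s)\le\sum_k[\gamma_k(t-\eta)-\gamma_k(t)].$$
By Lemma 5, $\psi(s)\lesssim\Omega$ for all $s$, and $\psi(s)\lesssim\epsilon^{1/4}\Omega$ for $s\ge\tau$. Therefore $\int\psi\rho\,ds\lesssim\epsilon^{1/4}\Omega$.

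*The integral in (13).* The reference block contributes $\bar B_S:=\int\varphi\rho_S\,ds$. The sensor block contributes $O(\sqrt\epsilon\,\Omega)$. For the cross terms, $\Theta\succeq0$ gives $|(\Theta e)_k|\le\sqrt{\varphi\psi}$. Their contribution has absolute value
$$\lesssim\epsilon\int\sqrt{\varphi\psi}\,\rho\,ds\lesssim\epsilon\big(\bar B\,\epsilon^{1/4}\Omega\big)^{1/2}\le\epsilon^{1/8}(\epsilon^2\bar B+\Omega).$$
Taking $S=\mathcal H$ gives $|B-\bar B|\lesssim\epsilon^{1/8}(\epsilon^2\bar B+\Omega)$. In particular, $\epsilon^2\bar B\lesssim\Omega$. Thus
$$B=\bar B+O(\epsilon^{1/8}\Omega),\qquad B_S\ge\bar B_S-O(\epsilon^{1/8}\Omega).$$

It remains to compare $\bar B_S$ with $\bar B$. The two expressions in (14) show that $p_S(s)\le p(s)$ and $p_S(s)-p_S\ge p(s)-p$. Hence, for every $s$,
$$\int_0^s\rho_S=\frac{p_S(s)-p_S}{p_S\,p_S(s)}\ge\frac p{p_S}\int_0^s\rho .$$
Because $\varphi$ is nonnegative and nonincreasing, this implies $\bar B_S\ge(p/p_S)\bar B$. $\square$

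### B.4 A Lower Bound on $A_S$

**Lemma 7.** *If $S$ contains both references, then*
$$A_S+\sum_kg_{S,k}^2\,\omega_k\ge p\,g_{S,+}^2B-O\big(\epsilon^{1/8}(A_S+\Omega)\big).$$

**Proof**: If $|g_{S,+}|<\epsilon^2$, then $pg_{S,+}^2B\lesssim\epsilon^2\Omega$ and the claim is immediate. Assume otherwise. Split $g_S=g'+g''$ into its sensor and reference parts. By (3), $g''=g_{S,+}\tilde e$ with $\tilde e=e+O(\epsilon)$.

*Two intermediate points.* We specify side information through $Z$. The inverse of the map $J\mapsto Z(J)$ is
$$J(Z)=I+Z(I-MZ)^{-1}.$$
On symmetric matrices $Z\preceq I/2$, this map is increasing and preserves block-diagonal structure. It is also Lipschitz with constant $\lesssim1$ where $\|Z\|\lesssim1$, uniformly in $M$. This follows from the identities
$$J(Z)-J(Z')=(I-ZM)^{-1}(Z-Z')(I-MZ')^{-1},$$
$$(I-MZ)^{-1}=I+M^{1/2}(I-M^{1/2}ZM^{1/2})^{-1}M^{1/2}Z .$$

Define $J_0\preceq J_1\preceq J_2$ by
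$$Z(J_1)=Z(J_0)+Z(I+\tau\Pi),\qquad Z(J_2)=Z(J_1)+(1+\sqrt\epsilon)\,\tilde e\tilde e^{\mathsf T}/p .$$
Here $Z(J_0)=-ee^{\mathsf T}/p+O(\epsilon)$. The matrix $Z(I+\tau\Pi)$ is diagonal, with entries $\tau/(1+m_k\tau)$ on the sensors and zero on the references. It follows that
$$J_1=I+\tau\Pi-\frac{ee^{\mathsf T}}{p+m_++m_-}+O(\epsilon),\qquad J_2=I+\tau\Pi+\frac{\sqrt\epsilon\,ee^{\mathsf T}}p+O(\epsilon).\tag{15}$$

*An upper bound on $B$.* By (15) and $\tau\ge\epsilon^{3/4}$, every diagonal entry of $J_2^{-1}$ is at most one. So $\Gamma(J_2)$ has nonpositive diagonal. Also $J_2\preceq(1+t)I$ for some $0\le t\lesssim\sqrt\epsilon$, so $\Gamma(J_2)\succeq-2\,\mathrm{diag}(\omega_i)$. Together these give $\Gamma(J_2)=O(\sum_i\omega_i)$.

Apply Lemma 4(c) from $J_2$ to $(1+t)I$, and from $I$ to $(1+t)I$. This yields
$$G(J_2)\lesssim\sqrt\epsilon\sum_i\omega_i\lesssim\epsilon^{-3/2}\Omega .$$
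Next, $0\le\Gamma(J_0)_{kk}\le\gamma_k(-\eta)\lesssim\Omega$. Two further uses of Lemma 4(c) give
$$B\le O(\tau\Omega)+\frac{1+\sqrt\epsilon}{p}\,\tilde e^{\mathsf T}\Gamma(J_1)\tilde e+G(J_2).$$
Multiply by $pg_{S,+}^2$, which is $\lesssim\epsilon^2$:
$$p\,g_{S,+}^2B\le(1+\sqrt\epsilon)\,g''^{\mathsf T}\Gamma(J_1)g''+O(\sqrt\epsilon\,\Omega).\tag{16}$$

*Comparison with $A_S$.* By (9) and Lemma 4(a), (c),
$$A_S\ge g_S^{\mathsf T}\Gamma_S(J_0)g_S\ge g_S^{\mathsf T}\Gamma(J_1)g_S .\tag{17}$$
By (15), $J_1\preceq\bar J:=(1+\eta)I+\tau\Pi$. Write $\Gamma(J_1)=\Gamma(\bar J)+\Theta$, where $\Gamma(\bar J)$ is diagonal and $\Theta\succeq0$.

Since $p+m_++m_-\ge2+b$, the least eigenvalue of $J_1$ is $\gtrsim1$. Hence $(J_1^{-1})_{kk}=1/(1+\tau)+O(\epsilon)$, and Lemma 4(b) gives
$$\Theta_{kk}\le\gamma_k(\tau-\eta)-\gamma_k(\tau+\eta).$$
By (12), $g'^{\mathsf T}\Theta g'\lesssim\epsilon^{1/4}\Omega$. By (17), (3) and Lemma 4(d), $g_S^{\mathsf T}\Theta g_S\lesssim A_S+\Omega$. The Cauchy–Schwarz inequality then gives
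$$g'^{\mathsf T}\Gamma(J_1)g''=g'^{\mathsf T}\Theta(g_S-g')=O\big(\epsilon^{1/8}(A_S+\Omega)\big).$$
Finally,
$$g'^{\mathsf T}\Gamma(J_1)g'\ge g'^{\mathsf T}\Gamma(\bar J)g'\ge-(1+\tau+\eta)\sum_kg_{S,k}^2\omega_k .$$
Expanding the right side of (17), we obtain
$$g''^{\mathsf T}\Gamma(J_1)g''\le A_S+\sum_kg_{S,k}^2\omega_k+O\big(\epsilon^{1/8}(A_S+\Omega)\big).$$
Substitute this into (16). $\square$

### B.5 Combining the Bounds

Use Lemma 6 on the event $\mathcal B$, and $B_S\ge0$ on its complement:
$$\mathbb E[B_S-B]\ge\Big(p\,\mathbb E\big[1_{\mathcal B}(1/p_S-1/p)\big]-\mu_+\Big)B-O(\epsilon^{1/8}\Omega).\tag{18}$$
Lemma 7 and the formula for $\kappa_k$ in Lemma 2 give
$$U:=\mathbb E A_S+\sum_k\kappa_k\omega_k\ge p\,\mathbb E\big[1_{\mathcal B}\,g_{S,+}^2\big]B-O(\epsilon^{1/8}\Omega).\tag{19}$$

Let $\alpha=p/(2+2p)\gtrsim1$. In (10), keep $\alpha U$, apply (19) to $(1-\alpha)U$, and apply (18). By Lemma 2, the resulting coefficient of $B$ is at least
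$$(1-\alpha)p\bar\kappa-\mu_+\ge\alpha p\bar\kappa .$$
Therefore
$$2\big(\Phi(C)-\Phi(u)\big)\ge\alpha U+\kappa_+\omega_++\kappa_-\omega_-+\alpha p\bar\kappa B-O(\epsilon^{1/8}\Omega).$$
By Lemma 2 again, the first four terms on the right sum to $\gtrsim\Omega$. For $\nu$ sufficiently large, the right side is nonnegative. $\square$

## Appendix C: Proof of Proposition 1

Put $\beta=\epsilon^3$ and $\sigma^2=1/(1+|\mathcal A|)$. Given $x_{\mathcal A}$, the inverse covariance of $(x_0,z)$ is $\mathrm{diag}(\sigma^{-2},b')$, where
$$b'=b+\epsilon^2\sum_{k\in\mathcal A}w_k^2\le2b .$$
We take $d_*=\sigma^2-\beta^2\sigma^4/9$. In this appendix $\mathbb E$ is the ordinary expectation.

*Achievability.* We use a one-bit version of the modulo quantizer of [1]. With independent private randomness, the references send signs $s_\pm\in\{-1,1\}$ such that
$$\mathbb E[s_+\mid x_+]=\sin x_+,\qquad\mathbb E[s_-\mid x_-]=\cos x_- .$$
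The conditional mean of $s_+s_-$ is $\frac12\sin(x_+-x_-)+\frac12\sin(x_++x_-)$.

The residual $\tilde x=x_0-\mathbb E[x_0\mid x_{\mathcal A}]$ is independent of $x_++x_-=2z+n_++n_-$. Its covariance with $x_+-x_-$ is $2\beta\sigma^2$. Gaussian integration by parts gives
$$\mathbb E[\tilde x\,s_+s_-]=\beta\sigma^2\,\mathbb E\cos(x_+-x_-)=\beta\sigma^2\exp\big(-1-2\beta^2\mathrm{Var}(x_0)\big)>\beta\sigma^2/3 .$$
So the estimate $\mathbb E[x_0\mid x_{\mathcal A}]+(\beta\sigma^2/3)s_+s_-$ has error strictly below $d_*$. This remains true after a sufficiently fine finite quantization of each sensor in $\mathcal A$. It then holds for some fixed value of the private randomness, which gives a deterministic code.

*The bound for separation.* Take any point of $\mathcal{RD}_{\rm in}$. Put $Q=q_++q_-\le2$, and let $R_{\mathcal O}$ be the total rate on $\mathcal O$. Giving $x_{\mathcal A}$ to the decoder shows that
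$$d\ge\sigma^2e^{-2I_1-2I_2}\ge\sigma^2(1-2I_1-2I_2),$$
where
$$I_1=I(x_0;u_+,u_-\mid x_{\mathcal A}),\qquad I_2=I(x_0;u_{\mathcal O}\mid u_+,u_-,x_{\mathcal A}).$$
Since $x_0$ and $z$ are independent given $x_{\mathcal A}$,
$$2I_1\le2I(x_0;u_+,u_-\mid x_{\mathcal A},z)\le\beta^2\sigma^2Q .$$
The Markov structure of the test channels gives
$$I_2\le I(x_{\mathcal O};u_{\mathcal O}\mid u_+,u_-,u_{\mathcal A})\le R_{\mathcal O}.$$
In the same way, the rate constraint for $\mathcal O\cup\{+,-\}$ gives
$$R_{\mathcal O}+R_++R_-\ge I(z;u_+,u_-\mid x_{\mathcal A},x_0)=\frac12\log\Big(1+\frac Q{b'}\Big)\ge\frac Q4\log\frac1b .$$
The last step uses concavity in $Q\in[0,2]$. Combining these bounds,
$$d\ge\sigma^2-2\sigma^2R_{\mathcal O}-\frac{4\beta^2\sigma^4}{\log(1/b)}\,(R_{\mathcal O}+R_++R_-).$$
This inequality is linear in $(\mathbf R,d)$, so it holds on all of $\mathrm{co}(\mathcal{RD}_{\rm in})$. Setting $R_{\mathcal O}=0$ and $d=d_*$ gives $R_++R_-\ge\frac1{36}\log\frac1b$. $\square$
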